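\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\col}{col}

\title{State Observer for the Fourth-order Synchronous Generator with Unknown Field Voltage: A Corrected Statement and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bobtsov, Ortega, Lorenz-Meyer and Schiffer proposed an observer for the fourth-order model of a salient, lossy synchronous generator that uses only the terminal phasors and the mechanical power. We give a short convergence proof that needs no parameterization of the state. Adding one fictitious rotor circuit produces a phasor that lies exactly on the rotor axis, and this phasor is recovered by a stable first-order filter. If the state and the terminal voltage are bounded, the resulting observer satisfies $E(t)|\hat x(t)-x(t)|\le Ce^{-\lambda t}$ for all initial conditions, where $E$ is the signed length of the phasor. Convergence is therefore exponential whenever $E$ eventually stays above a positive constant. The original observer satisfies the same bound with $|E|$ in place of $E$, provided its limiting angle offset lies in the range of the arctangent. Some restriction is unavoidable: the original statement, which imposes neither condition, is false, and no observer can achieve it. When the speed estimate is initialized exactly, we obtain necessary and sufficient conditions for both observers to converge exponentially from every filter state.
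\end{abstract}

\section{Introduction}
\label{sec1}

The rotor angle and the internal voltages of a synchronous generator (SG) govern its behavior during a disturbance, but they are seldom measured. Phasor measurement units (PMUs) record the terminal voltage and current, and dynamic state estimation seeks to recover the internal variables from these records. The problem is harder when the field voltage is also unavailable, since the observer must then work with an unknown input.

The computation of internal states from terminal data goes back at least to \cite{VENKAV}. For the third-order flux-decay model an algebraic formula for the load angle is given in \cite{LORetal}. It is extended to salient and lossy machines in \cite[Lemma 1]{LORSUCSCH}, where the rotor angle is the argument of the classical phasor $V+(R+jX_q)I$. For the fourth-order model this formula is in general valid only in steady state. An observer for that model, without transient saliency or stator resistance, is designed in \cite{BOBetal22}.

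Both simplifications are removed by Bobtsov, Ortega, Lorenz-Meyer and Schiffer \cite{BOBetal24}.\footnote{A journal version \cite{BOBetal26} appeared in 2026. Its full text was not available to us, so all numbering and all comments refer to \cite{BOBetal24}.} Their main result, \cite[Proposition 4]{BOBetal24}, is an observer that does not use the field voltage. It is stated to converge exponentially, with bounded signals, for all initial conditions. The proof integrates a speed estimate, treats the remaining angle offset as an unknown constant, and uses three lemmata to write the model linearly in the sine and cosine of that constant. Two expressions for one state are then equated and solved with an arctangent. Two transient terms are omitted along the way, and the statement itself needs two corrections:
\begin{enumerate}[{\bf (i)}]
\item the arctangent selects the wrong branch for half of the initial rotor angles;
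\item there are distinct equilibria with identical measurements, so no observer converges on every bounded trajectory.
\end{enumerate}
We therefore do not prove the statement as printed. We disprove it, and prove it with conditions that exclude these two failures.

The proof rests on one observation. If the quadrature-axis rotor circuit is paired with an identical, fictitious circuit on the direct axis, the pair obeys an equation that does not contain the rotor angle. Adding its state to a measured phasor gives exactly $Ee^{jx_1}$, where $x_1$ is the rotor angle and $E$ is real (Lemma \ref{lem1}). The observer copies this equation and takes an argument. For bounded state and terminal voltage, one scalar linear equation and the triangle inequality then give exponential convergence, for instance whenever $E$ eventually stays above a positive constant (Proposition \ref{pro1}). There is no angle integrator, unknown parameter or regression, and all transients are accounted for. The observer of \cite{BOBetal24} is the same filter in a rotating frame, so the estimate also applies to it when its branch is the correct one (Proposition \ref{pro2}).

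Several ingredients are borrowed. The speed estimator, and the idea of combining the stator equations with the quadrature-axis dynamics to avoid the field voltage, are from \cite{BOBetal24}. Reading the angle from a vector aligned with the rotor is the principle of \cite{LORSUCSCH} and of active flux observers for motors \cite{BOLetal,ORTetal}. Simulating a symmetric rotor circuit, whose error decays at any speed, is the standard current model for induction machines \cite{VERSAN}. What we add is the fictitious circuit, which makes these ideas apply exactly to the two-axis SG, and the resulting convergence conditions. Only the model is taken from the literature without proof.

Section \ref{sec2} recalls the model and formulates the problem. Section \ref{sec3} contains the convergence proofs. Section \ref{sec4} gives the counterexamples and the converse results, and Section \ref{sec5} concludes.

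\section{Generator Model and PMU Measurements}
\label{sec2}

\subsection{The two-axis model}

We use the model of \cite[Section II]{BOBetal24}; see also \cite{SAUPAI}. The state $x=\col(\delta,\omega,E_q',E_d')$ consists of the rotor angle, the relative speed and the two internal voltages. The inputs are the mechanical power $u_1$ and the field voltage $u_2$. The dynamics are
\begin{subequations}
\label{sg}
\begin{align}
\dot x_1&=x_2, \label{dx1}\\
\dot x_2&=-a_0x_2+b_0(u_1-P_e), \label{dx2}\\
\dot x_3&=-a_1x_3-b_1I_d+a_1u_2, \label{dx3}\\
\dot x_4&=-a_2x_4+b_2I_q, \label{dx4}
\end{align}
\end{subequations}
where $a_0,a_1,a_2,b_0>0$, $b_1=a_1(X_d-X_d')$ and $b_2=a_2(X_q-X_q')$. The reactances are positive, the stator resistance is $R\ge0$, and all these constants are known. The stator equations and the air-gap power are
\begin{gather}
x_3=V_q+RI_q+X_d'I_d,\qquad x_4=V_d+RI_d-X_q'I_q, \label{stator}\\
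P_e=V_qI_q+V_dI_d+R(I_q^2+I_d^2). \label{pe}
\end{gather}

\subsection{PMU signals in phasor form}

The PMU provides the terminal voltage and current phasors
\begin{equation}
\label{park}
V=(V_q-jV_d)e^{jx_1},\qquad I=(I_q-jI_d)e^{jx_1}.
\end{equation}
Hence $P_e=\re(V\bar I)+R|I|^2$ is measurable, and so are
\[
U_d:=V+(R+jX_d')I,\qquad U_q:=V+(R+jX_q')I.
\]
Multiplying these by $e^{-jx_1}$ and using \eqref{stator} gives $\re(U_de^{-jx_1})=x_3$ and
\begin{equation}
\label{uq}
U_qe^{-jx_1}=x_3+(X_q'-X_d')I_d-jx_4.
\end{equation}
In particular, the angle determines both internal voltages:
\begin{equation}
\label{h}
\col(x_3,x_4)=h(x_1),\qquad
h(\alpha):=\col\big(\re(U_de^{-j\alpha}),\,-\im(U_qe^{-j\alpha})\big).
\end{equation}

\subsection{Problem formulation}

A \emph{trajectory} is a solution of \eqref{sg}--\eqref{park} on $[0,\infty)$ with $u$ and $V$ piecewise continuous. No model of the network is needed.

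\begin{assumption}
\label{ass1}
The state $x$ and the terminal voltage $V$ are bounded.
\end{assumption}

The first requirement is explicit in \cite{BOBetal24}, and the second is implicit in its claim that all signals are bounded. The current is then bounded too, because \eqref{stator} is a linear system for $(I_q,I_d)$ with determinant $R^2+X_d'X_q'>0$.

The task is to generate from $(u_1,V,I)$ an estimate $\hat x$ whose error $\tilde x:=\hat x-x$ tends to zero exponentially. Angles are compared modulo $2\pi$, so that $\tilde x_1\in(-\pi,\pi]$. To describe the rates, put
\[
\lambda_*:=\begin{cases}a_2&\text{if }\tilde x_2(0)=0,\\ \min\{a_0,a_2\}&\text{otherwise.}\end{cases}
\]
We call a real signal $f$ \emph{nondegenerate} if there are $c>0$ and $\mu\in[0,\lambda_*)$ such that
\begin{equation}
\label{nd}
f(t)\ge ce^{-\mu t}\quad\text{for all sufficiently large }t.
\end{equation}
Every positive constant is nondegenerate, so \eqref{nd} does not require the signal to vary.

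\section{State Observers with Partial Input Measurement}
\label{sec3}

\subsection{A preliminary lemma}

The fictitious circuit is a copy of \eqref{dx4} driven by $I_d$. It is used only in the analysis.

\begin{lemma}
\label{lem1}
Along any trajectory, let $\dot p=-a_2p+b_2I_d$, $p(0)=0$, and define
\begin{equation}
\label{E}
\eta:=(p+jx_4)e^{jx_1},\qquad E:=x_3+(X_q'-X_d')I_d+p.
\end{equation}
Then
\begin{equation}
\label{key}
\dot\eta=(jx_2-a_2)\eta+jb_2I,\qquad U_q+\eta=Ee^{jx_1}.
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $p+jx_4$ is $-a_2(p+jx_4)+b_2(I_d+jI_q)$, and $(I_d+jI_q)e^{jx_1}=jI$. The product rule gives the first identity. For the second, add $p+jx_4$ to \eqref{uq}.
\end{proof}

\subsection{Main result}

\begin{proposition}
\label{pro1}
Consider a trajectory verifying Assumption \ref{ass1} and the observer
\begin{subequations}
\label{obs}
\begin{gather}
\dot{\hat x}_2=-a_0\hat x_2+b_0(u_1-P_e),\qquad
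\dot{\hat\eta}=(j\hat x_2-a_2)\hat\eta+jb_2I, \label{obsdyn}\\
z=U_q+\hat\eta,\qquad \hat x_1=\arg z,\qquad \col(\hat x_3,\hat x_4)=h(\hat x_1), \label{obsout}
\end{gather}
\end{subequations}
with $\arg 0:=0$. The following holds for all initial conditions.
\begin{enumerate}[{\bf (i)}]
\item For each $\lambda\in(0,\lambda_*)$ there is a constant $C$ such that
\[
E(t)\,|\tilde x(t)|\le Ce^{-\lambda t},\qquad t\ge0.
\]
In particular, if $E$ is nondegenerate then $\tilde x\to0$ exponentially.
\item All signals of the observer are bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $I_d$ is bounded, so are $p$, $\eta$ and $E$. Put $\tilde\eta:=\hat\eta-\eta$. Subtracting \eqref{dx2} and \eqref{key} from \eqref{obsdyn} yields
\[
\dot{\tilde x}_2=-a_0\tilde x_2,\qquad
\dot{\tilde\eta}=(j\hat x_2-a_2)\tilde\eta+j\tilde x_2\eta .
\]
As $\hat x_2$ is real, variation of constants gives
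\begin{equation}
\label{voc}
|\tilde\eta(t)|\le e^{-a_2t}|\tilde\eta(0)|+\|\eta\|_\infty\int_0^te^{-a_2(t-s)}|\tilde x_2(s)|\,ds .
\end{equation}
Thus $\tilde x_2$ and $\tilde\eta$ are $O(e^{-\lambda t})$, and {\bf (ii)} follows.

By \eqref{key},
\begin{equation}
\label{z}
z=Ee^{jx_1}+\tilde\eta .
\end{equation}
At times when $E<0$ the bound in {\bf (i)} is trivial. When $E\ge0$, use $z=|z|e^{j\hat x_1}$ and the triangle inequality to get
\begin{equation}
\label{tri}
\frac2\pi E|\tilde x_1|\le E|e^{j\hat x_1}-e^{jx_1}|
\le\big|E-|z|\big|+|z-Ee^{jx_1}|\le2|\tilde\eta| .
\end{equation}
Finally, $h$ is $2\pi$-periodic with Lipschitz constant $L:=\sup_t(|U_d|+|U_q|)$, so
\begin{equation}
\label{lip}
|\tilde x|\le(1+L)|\tilde x_1|+|\tilde x_2| .
\end{equation}
Multiplying by $E$ proves the bound. If $E$ satisfies \eqref{nd}, choose $\lambda>\mu$.
\end{proof}

\begin{remark}
The signal $E$ depends on the machine trajectory only. At an equilibrium, \eqref{key} gives $Ee^{jx_1}\to V+(R+jX_q)I$, so $E$ is a dynamic version of the voltage behind the quadrature reactance. If $X_q\ge X_q'\ge X_d'$, and $I_d\ge0$ and $x_3\ge c>0$ at all times, then $p\ge0$ and $E\ge c$. In that case the error decays at every rate below $\lambda_*$.
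\end{remark}

\begin{remark}
The open-loop integration of the speed, noted as a weakness in \cite[Remark 3]{BOBetal24}, does not occur in \eqref{obs}. If the observer receives $u_1+d$ with $d$ bounded, then $\limsup|\tilde x_2|\le b_0\|d\|_\infty/a_0$. Inequalities \eqref{voc} and \eqref{tri} remain valid and give
\[
\limsup_{t\to\infty}E|\tilde x_1|\le\frac{\pi b_0}{a_0a_2}\,\|\eta\|_\infty\|d\|_\infty .
\]
\end{remark}

\subsection{The original observer}

Proposition \ref{pro1} is complete as it stands. We now transfer its estimate to the particular observer of \cite[Proposition 4]{BOBetal24}, which in complex notation reads
\begin{subequations}
\label{old}
\begin{gather}
\dot v_1=v_2,\qquad \dot v_2=-a_0v_2+b_0(u_1-P_e),\qquad v_1(0)=v_2(0)=0,\\
\dot\xi=-a_2\xi+b_2w_1,\qquad w_1=j\bar Ie^{jv_1},\qquad w_3=\bar U_qe^{jv_1},\\
\hat\theta_0=\arctan\frac{\im(\xi-w_3)}{\re(w_3-\xi)},\qquad
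\hat x=\col\big(v_1+\hat\theta_0,\;v_2,\;h(v_1+\hat\theta_0)\big).
\end{gather}
\end{subequations}
We set $\hat\theta_0=\pi/2$ when the denominator vanishes. To compare with \cite[(23), (34)--(36)]{BOBetal24}, identify $\col(a,b)$ with $a+jb$ and use $V=y_2e^{jy_1}$ and $V\bar I=y_5+jy_6$. The vector $W\col(\sin\hat\theta_0,\cos\hat\theta_0)$ appearing there is $h(v_1+\hat\theta_0)$ written out.

Since $x_2-v_2=x_2(0)e^{-a_0t}$, the angle offset is
\begin{equation}
\label{off}
x_1-v_1=\theta_\infty-\frac{x_2(0)}{a_0}e^{-a_0t},\qquad
\theta_\infty:=x_1(0)+\frac{x_2(0)}{a_0}.
\end{equation}

\begin{proposition}
\label{pro2}
Consider a trajectory verifying Assumption \ref{ass1} and the observer \eqref{old}, with any $\xi(0)$.
\begin{enumerate}[{\bf (i)}]
\item If $\cos\theta_\infty>0$, then $|E|\,|\tilde x|=O(e^{-\lambda t})$ for each $\lambda\in(0,\lambda_*)$. If, in addition, $|E|$ is nondegenerate, then $\tilde x\to0$ exponentially.
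\item If $\cos\theta_\infty<0$, then $\tilde x_1$ does not tend to zero.
\item All signals of the observer are bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
The pair $\hat x_2=v_2$, $\hat\eta=-\bar\xi e^{jv_1}$ solves \eqref{obsdyn}. Hence $\tilde x_2$ and $\tilde\eta$ are $O(e^{-\lambda t})$, which together with \eqref{off} proves {\bf (iii)}. The signal $z=U_q+\hat\eta$ satisfies $ze^{-jv_1}=\overline{w_3-\xi}$, so the definition of $\hat\theta_0$ makes $ze^{-j\hat x_1}$ real. By \eqref{z},
\[
|E\sin\tilde x_1|\le|\tilde\eta| .
\]
Reduce $\theta_\infty$ to $(-\pi,\pi]$ and recall that $|\hat\theta_0|\le\pi/2$. If $|\theta_\infty|<\pi/2$, then \eqref{off} gives $\limsup|\tilde x_1|<\pi$. So $|\tilde x_1|\le K|\sin\tilde x_1|$ for some $K$ and all large $t$, and \eqref{lip} proves {\bf (i)}. If $|\theta_\infty|>\pi/2$, then $\liminf|\tilde x_1|\ge|\theta_\infty|-\pi/2$, which proves {\bf (ii)}.
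\end{proof}

\begin{remark}
By \eqref{z}, $|w_3-\xi|=|E|+O(e^{-\lambda t})$. Thus $|E|$ is automatically nondegenerate if the denominator in \eqref{old} stays away from zero. The two transients omitted in \cite{BOBetal24} are the exponential in \eqref{off}, missing from its Lemma 1, and the free response of the filter, missing from its equation (39).
\end{remark}

\begin{remark}
Both propositions apply unchanged when $u_2$ is measured. For that case \cite[Proposition 3]{BOBetal24} gives another design, under an interval excitation assumption on a regressor that contains a vector $\psi_2$. This assumption cannot hold. With $A+jB:=\bar Ie^{jv_1}$, the entries of $\psi_2$ listed in the proof of \cite[Proposition 2]{BOBetal24} reduce to $A^2+B^2$, $B^2+A^2$ and $2(AB-BA)$. Hence $\psi_2=|I|^2\col(1,1,0)$, and the Gramian is singular on every interval. That proposition therefore covers no further trajectories.
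\end{remark}

\section{Necessity of the Conditions}
\label{sec4}

The change of phase reference $(x_1,V,I)\mapsto(x_1+\beta,Ve^{j\beta},Ie^{j\beta})$ maps trajectories to trajectories and adds $\beta$ to $\theta_\infty$. By Proposition \ref{pro2}{\bf (ii)}, every operating point is therefore a counterexample to the unrestricted claim of \cite[Proposition 4]{BOBetal24}, for a suitable reference. The next result shows that a different observer cannot achieve that claim either.

\begin{proposition}
\label{pro3}
Consider the model \eqref{sg}--\eqref{park}.
\begin{enumerate}[{\bf (i)}]
\item Replacing $(x_1,x_3,x_4,u_2)$ by $(x_1+\pi,-x_3,-x_4,-u_2)$ maps each trajectory to one with the same $(u_1,V,I)$ and the opposite $E$.
\item Let $I=-j$ and $V=-X_q+jR$. For every $\alpha\in\mathbb R$,
\[
x=\col\big(\alpha,\,0,\,(X_d'-X_q)\cos\alpha,\,(X_q'-X_q)\sin\alpha\big),\qquad
u=\col\big(0,\,(X_d-X_q)\cos\alpha\big)
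\]
is an equilibrium, along which $E=(X_q'-X_q)e^{-a_2t}\cos\alpha$.
\end{enumerate}
Consequently, no observer converges on all trajectories verifying Assumption \ref{ass1}, even if it measures both inputs.
\end{proposition}

\begin{proof}
In {\bf (i)}, the signals $V_d,V_q,I_d,I_q,p$ change sign and $P_e$ does not, so every equation is preserved. In {\bf (ii)} we have $I_d=\cos\alpha$, $I_q=-\sin\alpha$, $P_e=0$, $U_d=X_d'-X_q$ and $U_q=X_q'-X_q$. Hence the stator equations hold in the form \eqref{h}, and the right-hand sides of \eqref{sg} vanish. Substituting $p=(X_q-X_q')(1-e^{-a_2t})\cos\alpha$ in \eqref{E} gives $E$. Finally, the distinct equilibria $\alpha=\pm\pi/3$ have the same $(u,V,I)$, so an observer returns the same estimate for both.
\end{proof}

By {\bf (i)}, an observer that ignores $u_2$ must choose between two branches. Observer \eqref{obs} chooses $E>0$, and observer \eqref{old} chooses $\cos\theta_\infty>0$. By {\bf (ii)}, when $X_q\ne X_q'$ no observer can allow $\mu=a_2$ in \eqref{nd}. If there is no initial speed error, our conditions are necessary on each individual trajectory.

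\begin{proposition}
\label{pro4}
Consider a trajectory verifying Assumption \ref{ass1}, and let $\tilde x_2(0)=0$. For \eqref{old} this means $x_2(0)=0$.
\begin{enumerate}[{\bf (i)}]
\item Observer \eqref{obs} converges exponentially for every $\hat\eta(0)$ if and only if $E$ is nondegenerate.
\item Observer \eqref{old} converges exponentially for every $\xi(0)$ if and only if $|E|$ is nondegenerate and $\cos x_1(0)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Sufficiency was proved in Section \ref{sec3}. For necessity, initialize the filter so that $\tilde\eta(0)=j\sigma e^{jx_1(0)}$, with $\sigma=\pm1$. Since $\tilde x_2\equiv0$, we get $\tilde\eta=j\sigma e^{-a_2t}e^{jx_1}$, that is, $ze^{-jx_1}=E+j\sigma e^{-a_2t}$. Both observers make $ze^{-j\hat x_1}$ real, so
\[
\cot\tilde x_1=\sigma Ee^{a_2t}.
\]
If $\tilde x_1=O(e^{-\epsilon t})$ with $0<\epsilon\le a_2$, then $|E|$ satisfies \eqref{nd} with $\mu=a_2-\epsilon$.

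For \eqref{obs}, $E=|z|\cos\tilde x_1$ is moreover eventually positive, which proves {\bf (i)}. For \eqref{old}, Proposition \ref{pro2} excludes $\cos x_1(0)<0$. If $\cos x_1(0)=0$, then $\tan\hat\theta_0=-\cot\tilde x_1$. The two choices of $\sigma$ then give opposite values of $\hat\theta_0$, which cannot both tend to $x_1(0)$ modulo $2\pi$. This proves {\bf (ii)}.
\end{proof}

\section{Concluding Remarks and Future Research}
\label{sec5}

For trajectories with bounded state and terminal voltage, the two identities \eqref{key} lead to the following results.
\begin{enumerate}[{\bf R1}]
\item An observer with three real states, which does not use the field voltage, converges exponentially from all initial conditions when $E$ is nondegenerate.
\item The observer of \cite{BOBetal24} converges exponentially when $|E|$ is nondegenerate and $\cos\theta_\infty>0$, and it fails when $\cos\theta_\infty<0$.
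\end{enumerate}
These conditions are exact when the initial speed error is zero. With a nonzero speed error we have not characterized the borderline cases, in which $|E|$ is exponentially small along a sequence of times or, for \eqref{old}, $\cos\theta_\infty=0$. It would also be of interest to apply the same completion of the rotor to models with subtransient circuits.

\end{document}
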